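\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\EE}{\widetilde{\mathsf{E}}}
\newcommand{\Yildirim}{Y{\i}ld{\i}r{\i}m}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Low-Level SDP-RLT Relaxations of Complementarity Conditions do not Solve P-Matrix Linear Complementarity Problems or Mean Payoff Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the hierarchies obtained by applying the reformulation-linearization technique (RLT) and its sum-of-squares strengthening (SDP-RLT) to $n$ linear complementarity conditions. The lowest SDP-RLT level solves the KKT conditions of every strictly convex quadratic program over the nonnegative orthant. We ask whether a low level also suffices for P-matrices, for which the conditions always have exactly one solution. The answer is negative. For every $\kappa>0$, the worst-case level for P-matrices of handicap at most $\kappa$ is $\Theta(n)$. Level $\Omega(n^{1/4})$ is needed even for the optimality equations of deterministic discounted games and of mean payoff games with $n$ states and data of polynomial encoding length. Without semidefinite constraints, level $n-1$ can give the bound $-\infty$ for a strictly convex quadratic program with condition number arbitrarily close to one.

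\medskip\noindent
\textbf{Mathematics Subject Classification (2020):} 90C33, 90C20, 90C22, 90C23, 91A15
\end{abstract}

\section{Introduction}\label{Sec1}

Given $M\in\R^{n\times n}$ and $q\in\R^n$, the linear complementarity problem asks for $z\in\R^n$ with
\[
\tag{$\mathsf{LCP}$}\label{LCP}
z\geq\zero,\qquad w=Mz+q\geq\zero,\qquad z_iw_i=0,\quad i=1,\ldots,n.
\]
If $M$ is symmetric, these are the KKT conditions of a quadratic program over the nonnegative orthant.

A convex relaxation of \eqref{LCP} is obtained by multiplying its constraints and linearizing the products. Products of degree at most $r$ give the RLT relaxation of level $r$, which is a linear program. Allowing squares of polynomials as additional factors gives a semidefinite program, which we call the SDP-RLT relaxation of level $r$. Level $2k$ is at least as strong as Lasserre's relaxation of order $k$~\cite{Las01}.

\Yildirim~\cite{Yil25} studied level two. He proved that relaxed KKT conditions improve neither a finite RLT bound nor an attained SDP-RLT bound of a quadratic program. He also gave strictly convex instances on which the RLT relaxation of the KKT conditions is inexact, although there is only one KKT point. For general quadratic programs, NP-hardness leads one to expect inexactness. It does not explain these instances. We therefore ask how strong relaxations of complementarity conditions are when the conditions determine a single point.

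The natural setting is the class of \emph{P-matrices}, i.e., matrices with positive principal minors. These are exactly the matrices for which \eqref{LCP} has a unique solution for every $q$~\cite{CPS92}. For this class, \eqref{LCP} is not NP-hard unless $\mathrm{NP}=\mathrm{coNP}$~\cite{Meg88}, and we know of no polynomial-time algorithm. The class covers discounted, mean payoff, and simple stochastic games~\cite{GR05,JS08,ZP96}. Its symmetric members are the positive definite matrices, for which the SDP-RLT relaxation of level two is exact. If some fixed level were exact for all P-matrices, each of these problems would be solved by one explicit semidefinite program of polynomial size.

We prove the following results.

\begin{enumerate}
\item For strictly convex quadratic programs in $n$ nonnegative variables, the RLT relaxation of the KKT conditions can be unbounded at level $n-1$, even if the Hessian is arbitrarily close to the identity (see Theorem~\ref{thm-convex}).

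\item For every $\kappa>0$, there are P-matrices of handicap at most $\kappa$ for which the SDP-RLT relaxation of level $\Omega(n)$ forces none of the $2n$ variables $z_i,w_i$ to be zero (see Theorem~\ref{thm-P}). Level $2n+1$ is exact for all P-matrices, so the bound is tight up to a factor depending on $\kappa$.

\item There are deterministic two-player games with $n$ states and data of polynomial encoding length for which the SDP-RLT relaxation of the optimality equations fails at level $\Omega(n^{1/4})$. In the discounted case, it does not determine the sign of the value of any state. In the mean payoff case, it does not exclude the value $0$ when the value is $1$ or $-1$ (see Theorem~\ref{thm-game} and Corollary~\ref{cor-game}).

\item The failures for P-matrices persist if \eqref{LCP} is written as a quadratic program in the usual way and the KKT conditions of that program are added. This program has exactly one KKT point (see Lemma~\ref{lem-qp}).
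\end{enumerate}

The lower bounds are unconditional. They concern what the relaxations imply about the stated systems. They are not hardness results, since our instances are easy for other algorithms. They also do not exclude methods that introduce further variables or that search for a favorable objective function.

Section~\ref{Sec2} defines the relaxations and records when they are exact. Convex quadratic programs, P-matrices, and games are treated in Sections~\ref{Sec3}, \ref{Sec4}, and~\ref{Sec5}, which can be read independently. Section~\ref{Sec6} lists open questions.

\subsection{Literature Review}

Relaxations of optimality conditions are compared with relaxations of the original quadratic program in~\cite{BC11,Yil25}. Mangasarian~\cite{Man76} identified classes of linear complementarity problems that are solved by a single linear program. RLT relaxations of complementarity constraints are developed in~\cite{SKA98,NRT21,DLZ22}. A linear upper bound on the level for P-matrices follows from degree bounds for systems without solutions at infinity~\cite{HQ21}.

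Interior point methods solve \eqref{LCP} in time polynomial in the encoding length and the handicap~\cite{KMNY91}. The handicap can be exponentially large~\cite{dKN11}. Recognizing P-matrices is coNP-complete~\cite{Cox94}, but this does not say whether a relaxation is exact when $M$ is known to be a P-matrix. For games, lower bounds are known for strategy iteration~\cite{Fri09}, and connections with propositional proofs are studied in~\cite{AM11}. Kothari and Mehta~\cite{KM18} prove sum-of-squares lower bounds for Nash equilibria of bimatrix games, whose complementarity conditions lack the P-property. We are not aware of an earlier superconstant sum-of-squares lower bound for P-matrices or for the optimality equations of discounted or mean payoff games.

Our proofs use several known ideas. Section~\ref{Sec4} uses the parity pseudo-expectation of Grigoriev~\cite{Gri01a} and Schoenebeck~\cite{Sch08}, applied to constraints given by a linear code as in Tulsiani~\cite{Tul09}. It also uses a passage from discrepancy to spectral norm in the spirit of Bilu and Linial~\cite{BL06}. The new step is to turn such an overdetermined system into a square one with a P-matrix.

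Section~\ref{Sec5} uses Grigoriev's observation that a sum of bits can appear fractional at low degree~\cite{Gri01b}, harmonic polynomials on a slice of the cube (see~\cite{FM19}, including the decomposition due to Blekherman), and set systems defined by polynomials~\cite{EFF85}. The closest earlier result is Potechin's lower bound for the ordering principle~\cite{Pot20}. As in that work, the obstacle is that polynomials of low degree cannot select a largest element. The new steps are a game in which every equation can be met exactly at low degree, and an interpolation argument that gives positivity.

\subsection{Notation}

We write $\N=\{0,1,\ldots\}$. The vectors of all zeroes and all ones are $\zero$ and $\one$, and $\|\cdot\|$ is the Euclidean or spectral norm. For $\alpha\in\N^n$, let $|\alpha|=\sum_i\alpha_i$ and $z^\alpha=\prod_iz_i^{\alpha_i}$. We put $a_+=\max\{a,0\}$ and denote symmetric difference by $\triangle$. The space of polynomials of degree at most $r$ in $v$ is $\R[v]_r$. Auxiliary symbols are local to each section.

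\section{Complementarity Conditions and Their Relaxations}\label{Sec2}

In this section, we define the two hierarchies, give two cases of exactness, and relate \eqref{LCP} to a quadratic program.

Let $z,w:\R^k\to\R^n$ be affine maps, and consider the system
\[
\tag{$\mathsf{CP}$}\label{CP}
z(v)\geq\zero,\qquad w(v)\geq\zero,\qquad z_i(v)\,w_i(v)=0,\quad i=1,\ldots,n.
\]
Problem \eqref{LCP} is the case $z(v)=v$. The KKT conditions of any quadratic program take this form once their linear equations are eliminated.

For $r\geq2$, the RLT relaxation $(\mathsf{R}_r)$ asks for a linear functional $\LL$ on $\R[v]_r$ with $\LL(1)=1$ and
\begin{align}
\LL(z_iw_if)&=0, && \deg f\leq r-2,\quad i=1,\ldots,n,\label{rel1}\\
\LL(z^\alpha w^\beta)&\geq0, && |\alpha|+|\beta|\leq r.\label{rel2}
\end{align}
The SDP-RLT relaxation $(\mathsf{SR}_r)$ replaces \eqref{rel2} by
\begin{equation}\label{rel3}
\LL(z^\alpha w^\beta f^2)\geq0,\qquad |\alpha|+|\beta|+2\deg f\leq r.
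\end{equation}
For KKT conditions and $r=2$, these are the feasible regions of the relaxations $(\mathsf{R+})$ and $(\mathsf{SR+})$ of~\cite{Yil25}. A feasible functional restricts to a feasible functional at every lower level. If \eqref{CP} has a unique solution $v^*$, we call a relaxation \emph{exact} if $\LL(v)=v^*$ for every feasible $\LL$.

We use the following facts from~\cite[Chapter 3]{CPS92}. A matrix $M$ is a P-matrix if and only if each $z\neq\zero$ has an index $i$ with $z_i(Mz)_i>0$. For such a matrix, the unique solution of \eqref{LCP} is also the only KKT point of
\[
\tag{$\mathsf{QP}$}\label{QP}
\min\{z^\top(Mz+q):\ z\geq\zero,\ Mz+q\geq\zero\}.
\]
Following~\cite{KMNY91}, $M$ has \emph{handicap at most $\kappa$} if
\begin{equation}\label{handicap}
z^\top Mz+4\kappa\sum_{i=1}^n\big(z_i(Mz)_i\big)_+\geq0\qquad\text{for all }z\in\R^n.
\end{equation}
Thus handicap zero means that $M+M^\top$ is positive semidefinite.

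The next lemma collects two standard arguments.

\begin{lemma}\label{lem-exact}
Consider \eqref{LCP}.
\begin{enumerate}
\item[(i)] If $M+M^\top$ is positive definite, then $(\mathsf{SR}_2)$ is exact.
\item[(ii)] If $M$ is a P-matrix, then $(\mathsf{SR}_{2n+1})$ is exact.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $(z^*,w^*)$ be the solution. We have
$(z-z^*)^\top M(z-z^*)=z^\top w-z^\top w^*-w^\top z^*$,
so $\LL$ is nonpositive on this positive definite form. By \eqref{rel3}, $\LL((z_i-z_i^*)^2)=0$ for all $i$, and hence $\LL(z)=z^*$.

(ii) Since the principal minors are nonzero, the forms $z_i(Mz)_i$ have no common complex zero other than $\zero$. For $n$ quadratic polynomials in $n$ variables whose leading forms have this property, two facts are known~\cite[Section 3]{HQ21}. The quotient by their ideal is spanned by polynomials of degree at most $n$. Moreover, an element of the ideal of degree at most $r$ has a representation with multipliers of degree at most $r-2$.

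Therefore, $\LL$ induces a functional on this finite-dimensional quotient that is nonnegative on $f^2$, $z_if^2$, and $w_if^2$ for every $f$. Nonnegativity on squares makes it a convex combination of evaluations at real zeros of the ideal. Interpolating polynomials $f$ show that each of these zeros satisfies $z,w\geq\zero$, and so equals $z^*$.
\end{proof}

Adding the KKT conditions of \eqref{QP} gives nothing beyond the relaxation of \eqref{LCP}, at any level.

\begin{lemma}\label{lem-qp}
Every $(\mathsf{SR}_r)$-feasible functional for \eqref{LCP} extends to an $(\mathsf{SR}_r)$-feasible functional for the KKT conditions of \eqref{QP} that minimizes the linearized objective function. The same holds for $(\mathsf{R}_r)$.
\end{lemma}
\begin{proof}
The KKT conditions consist of the equation $w+M^\top z=y+M^\top y'$ and the complementary pairs $(z,y)$ and $(w,y')$. Extend $\LL$ by substituting $y=w$ and $y'=z$. The equation then holds identically, and the remaining constraints become \eqref{rel1}--\eqref{rel3}. The objective value is $\LL(z^\top w)=0$, which is minimal by \eqref{rel2}.
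\end{proof}

\section{RLT Relaxations for Convex Quadratic Programs}\label{Sec3}

In this section, we show that the inexactness observed in~\cite{Yil25} for strictly convex programs can last for $n-1$ levels. The \emph{bound} of a relaxation is the infimum of $\LL$ applied to the objective function.

\begin{theorem}\label{thm-convex}
Let $n\geq3$ and $\epsilon\in(0,1)$. There is a program $\min\{\frac12z^\top Mz+q^\top z:z\geq\zero\}$, with $M$ symmetric and $\|M-I\|\leq\epsilon$, for which the relaxation $(\mathsf{R}_{n-1})$ of the KKT conditions has the bound $-\infty$. If sufficiently large upper bounds are imposed on the variables, then the gap exceeds any prescribed number.
\end{theorem}
\begin{proof}
Index the variables by $0,\ldots,n-1$, let $a=\epsilon/n$, and take the objective function
\[
\phi(z)=\tfrac12\|z\|^2+az_0\sum_{j\geq1}z_j-z_0.
\]
Then $w_0=z_0-1+a\sum_{j\geq1}z_j$ and $w_j=z_j+az_0$ for $j\geq1$. The minimizer is $z^*=(1,0,\ldots,0)$, with value $-\frac12$.

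Define a linear functional $\mathsf{N}_t$ by $\mathsf{N}_t(\prod_{j\in S}z_j)=t^{|S|}$ for nonempty $S\subseteq\{1,\ldots,n-1\}$, and let it vanish on all other monomials. For $\rho>0$, put
\[
\LL(f)=\rho f(z^*)+(1-\rho)f(\zero)+\mathsf{N}_t(f).
\]
Each $z_iw_i$ vanishes at $z^*$ and lies in the ideal $\mathsf{J}=(z_0,z_1^2,\ldots,z_{n-1}^2)$. On $\mathsf{J}$ we have $\LL(f)=\rho f(z^*)$. This proves \eqref{rel1}, and it proves \eqref{rel2} for all products in $\mathsf{J}$.

Any other nonempty product is congruent modulo $\mathsf{J}$ to
\[
\prod_{j\in S}z_j\cdot\Big(a\sum_{j\geq1}z_j-1\Big)^{\beta_0},\qquad 1\leq|S|+\beta_0\leq n-1.
\]
Its image under $\LL$ is a polynomial in $t$ of degree $|S|+\beta_0$ with a positive leading coefficient. All these images are therefore positive for large $t$. Since $\LL(1)=1$ and $\LL(\phi)=-\rho/2$, the first assertion follows.

Now fix $\rho$ and $t$, add the constraints $z\leq U\one$ with $U\geq1$, and set their multipliers to zero. We need $\LL(z^\alpha w^\beta(U\one-z)^\gamma)\geq0$. This is clear if $z^\alpha w^\beta\in\mathsf{J}$. Otherwise, the leading coefficient in $U$ is $\LL(z^\alpha w^\beta)>0$, so the inequality holds for large $U$.
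\end{proof}

\section{SDP-RLT Relaxations for P-Matrices}\label{Sec4}

By Lemma~\ref{lem-exact}(i), semidefinite constraints remove the gap in Theorem~\ref{thm-convex} at the lowest level. In this section, we show that linearly many levels are needed again once an arbitrarily small handicap is allowed.

\begin{theorem}\label{thm-P}
For every $\kappa>0$ there is $c>0$ such that, for infinitely many $n$, there is a rational P-matrix $M\in\R^{n\times n}$ of handicap at most $\kappa$ and polynomial encoding length with the following properties. For $q=-\one$, the solution of \eqref{LCP} is $z^*=\frac12\one$, $w^*=\zero$. For every $2\leq r\leq cn$, the relaxation $(\mathsf{SR}_r)$ has a feasible functional with
\[
\LL(z_i)=\LL(w_i)=1,\qquad i=1,\ldots,n.
\]
\end{theorem}

We first construct a subspace whose vectors are spread out within blocks of coordinates. This property makes $M$ a P-matrix. At low degree, however, the subspace appears to contain a vector with a single large entry in every block.

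\subsection{A Subspace of Spread Vectors}

Let $m=2^t$ and $d=m-1$. Consider a simple $d$-regular bipartite graph with $d\ell$ \emph{checks} on one side and $d\ell$ \emph{variables} on the other. At each check $j$, label the $d$ edges by the nonzero vectors $a\in\F_2^t$. The edge $(j,a)$ ends at the variable $u(j,a)$ and carries a sign $\sigma_{ja}$. For $\xi\in\R^{d\ell}$, define
\begin{equation}\label{defH}
(H\xi)_{jb}=\sum_{a\neq0}(-1)^{a^\top b}\,\sigma_{ja}\,\xi_{u(j,a)},\qquad b\in\F_2^t.
\end{equation}
Let $\mathsf{T}$ be the range of $H$. For $p\in\mathsf{T}$, each block $p_j=(p_{jb})_b$ sums to zero. By Parseval's identity, $H^\top H=md\,I$.

\begin{lemma}\label{lem-spread}
For every $\epsilon\in(0,1)$ there are $t$ and $\gamma>0$ such that, for every $\ell$, the graph and the signs can be chosen with the following properties.
\begin{enumerate}
\item[(i)] Every set of $s\leq\gamma\ell$ vertices spans at most $12s/11$ edges.
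\item[(ii)] Every $p\in\mathsf{T}$ satisfies $\sum_j\|p_j\|_\infty^2\leq\epsilon\|p\|^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\gamma=(60d)^{-11}/3$. Replace each vertex of $K_{d,d}$ by $\ell$ vertices and each edge by an independent uniform perfect matching. Any $k\leq\ell/2$ specified edges are present with probability at most $(2/\ell)^k$. For $s\leq\gamma\ell$ and $k=\lceil12s/11\rceil$, the probability that some $s$ vertices span at least $k$ edges is at most
\[
\binom{2d\ell}{s}\binom{s(s-1)/2}{k}\Big(\frac2\ell\Big)^k
\leq\Big(2\mathrm{e}^2d\,(\mathrm{e}s/\ell)^{1/11}\Big)^s\leq4^{-s}.
\]
These probabilities sum to less than one. Fix a graph that satisfies (i).

(ii) Let $\alpha=\epsilon/4$, and choose the signs independently and uniformly. A choice of one $b_j\in\F_2^t$ for each check defines a signed adjacency matrix $B$ by $(B\xi)_j=(H\xi)_{jb_j}$. We claim that, with positive probability,
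\begin{equation}\label{disc}
x^\top B\xi\leq\alpha ds
\end{equation}
for every such $B$ and all $x,\xi\in\{0,\pm1\}^{d\ell}$, where $s$ is the total size of the two supports.

For $s\leq\gamma\ell$, this follows from (i) if $\alpha d\geq2$. For larger $s$, there are at most $(4\mathrm{e}dm/\gamma)^s$ choices of $x$, $\xi$, and the $b_j$ on the support of $x$. For each choice, the left-hand side of \eqref{disc} is a sum of at most $ds$ independent signs. By Hoeffding's inequality, \eqref{disc} fails with probability at most $\exp(-\alpha^2ds/2)$. Since $\log(1/\gamma)=O(\log d)$, a union bound proves the claim once $t$ is large in terms of $\alpha$.

Now let $x$ and $\xi$ be real unit vectors. Let $f(\mu)$ be the number of entries of $x$ with absolute value above $\mu$, and define $g(\nu)$ in the same way for $\xi$. Write both vectors as integrals of their signed level sets. By \eqref{disc} and regularity,
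\[
x^\top B\xi\leq d\int_0^\infty\!\!\int_0^\infty\min\big\{f(\mu),\,g(\nu),\,\alpha(f(\mu)+g(\nu))\big\}\,\mathrm{d}\mu\,\mathrm{d}\nu.
\]
Use the first term where $\nu\leq\sqrt\alpha\,\mu$, the second where $\mu\leq\sqrt\alpha\,\nu$, and the third elsewhere. Since $\int\mu f(\mu)\,\mathrm{d}\mu=\int\nu g(\nu)\,\mathrm{d}\nu=\frac12$, the three regions contribute at most $\sqrt\alpha/2$, $\sqrt\alpha/2$, and $\sqrt\alpha$. Hence $\|B\|^2\leq\epsilon d^2$.

Finally, given $p=H\xi$, choose $b_j$ to maximize $|p_{jb}|$. Then $\sum_j\|p_j\|_\infty^2=\|B\xi\|^2\leq\epsilon d^2\|\xi\|^2\leq\epsilon\|p\|^2$.
\end{proof}

\subsection{The Matrix}

Fix an integer $K\geq6+1/(2\kappa)$, and apply Lemma~\ref{lem-spread} with $\epsilon=1/(4K)$. The complementary pairs are indexed by the triples $i=(j,b,b')$ with $b\neq b'$. Thus $n=md^2\ell$. Define two linear maps by
\[
(Zp)_{jbb'}=p_{jb},\qquad(Wp)_{jbb'}=p_{jb'}.
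\]
Then $Z^\top Z=W^\top W=dI$. Since blocks sum to zero, $Z^\top Wp=-p$ for $p\in\mathsf{T}$. Let $\Pi=HH^\top/(md)$ be the orthogonal projector onto $\mathsf{T}$. Every $z\in\R^n$ is uniquely of the form $z=Zp+x$ with $p\in\mathsf{T}$ and $x\perp Z\mathsf{T}$. We set
\begin{equation}\label{defM}
Mz=Wp+x',\qquad x'=2x-\tfrac1d\,Z\,\Pi\,W^\top x.
\end{equation}
Since $p=\Pi Z^\top z/d$, the matrix $M$ is rational and has polynomial encoding length.

\begin{lemma}\label{lem-M}
The matrix $M$ is a P-matrix of handicap at most $\kappa$. Moreover, $M\one=2\cdot\one$, and $MZp=Wp$ for $p\in\mathsf{T}$.
\end{lemma}
\begin{proof}
The last two assertions follow from \eqref{defM} and $\Pi Z^\top\one=\Pi W^\top\one=\zero$. In $z^\top Mz$, the terms $x^\top Wp$ and $-p^\top W^\top x$ cancel. Thus
\[
z^\top Mz=2\|x\|^2-\|p\|^2,\qquad\|x'\|^2\leq5\|x\|^2.
\]
If $z^\top Mz>0$, then some product $z_i(Mz)_i$ is positive and \eqref{handicap} holds. Suppose that $z\neq\zero$ and $z^\top Mz\leq0$. Then $p\neq\zero$ and $\|x\|^2+\|x'\|^2\leq3\|p\|^2$.

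Divide each block of $p$ into its nonnegative and negative entries. If $i=(j,b,b')$ and $p_{jb},p_{jb'}$ lie in the same class, let $\mu_i=\min\{|p_{jb}|,|p_{jb'}|\}$. Otherwise, let $\mu_i=0$. In both cases,
\[
\big(z_i(Mz)_i\big)_+\geq\big(\mu_i-\max\{|x_i|,|x_i'|\}\big)_+^2\geq\tfrac12\mu_i^2-x_i^2-(x_i')^2.
\]
Within a class, the entry with the $k$th largest absolute value supplies $\mu_i$ for $2(k-1)$ ordered pairs. Discard the $K$ largest entries of each class. Lemma~\ref{lem-spread}(ii) then gives
\[
\sum_i\mu_i^2\geq2K\sum_j\big(\|p_j\|^2-2K\|p_j\|_\infty^2\big)\geq K\|p\|^2.
\]
Therefore,
\[
\sum_i\big(z_i(Mz)_i\big)_+\geq\Big(\frac K2-3\Big)\|p\|^2\geq\frac{\|p\|^2}{4\kappa}>0.
\]
Together with $z^\top Mz\geq-\|p\|^2$, this proves the P-property and \eqref{handicap}.
\end{proof}

\subsection{A Feasible Solution of the Relaxation}

Put $y_{ja}=\sigma_{ja}\xi_{u(j,a)}$ for $a\neq0$, and $y_{j0}=1$. In this subsection, polynomials in $\xi$ are reduced modulo $\xi_u^2=1$. The next lemma is the construction of~\cite{Gri01a,Sch08,Tul09} for our graph.

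\begin{lemma}\label{lem-xor}
Let $D=\lfloor\gamma\ell/24\rfloor\geq4$. There is a linear functional $\EE$ on polynomials in $\xi$ of degree at most $D$ such that $\EE(1)=1$, $\EE(\xi_u)=0$ for all $u$, $\EE(f^2)\geq0$ for $\deg f\leq D/2$, and
\begin{equation}\label{xor}
\EE\big((y_{ja}y_{ja'}-y_{j,a+a'})f\big)=0\qquad\text{for }\deg f\leq D-4.
\end{equation}
\end{lemma}
\begin{proof}
Call an edge set $F$ \emph{even} if, at each check, the labels of its edges sum to zero. Even sets are closed under $\triangle$. Let $\partial F$ be the set of variables of odd degree in $F$, and let $\sigma(F)$ be the product of the signs on $F$. An even set meets at most $|F|/3$ checks and at most $(|F|+|\partial F|)/2$ variables. Lemma~\ref{lem-spread}(i) therefore gives
\begin{equation}\label{boundary}
|F|\leq6|\partial F|\qquad\text{for even $F$ with }|F|\leq\gamma\ell/2.
\end{equation}

Call a set $S$ of at most $D$ variables \emph{determined} if $S=\partial F$ for an even set $F$ with $|F|\leq\gamma\ell/2$. Then $|F|\leq6D$. The symmetric difference of two such edge sets has at most $12D\leq\gamma\ell/2$ edges. By \eqref{boundary}, $F$ is thus unique. Define $\EE(\xi^S)=\sigma(F)$ for determined $S$, and $\EE(\xi^S)=0$ otherwise.

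If $S$ and $S'$ are determined and $|S\triangle S'|\leq D$, then $S\triangle S'$ is determined and the signs multiply. For distinct nonzero $a,a'$, the three edges at $j$ labeled $a,a',a+a'$ form an even set. This gives \eqref{xor}, whose other cases are trivial.

On sets of size at most $D/2$, the relation ``$S\triangle S'$ is determined'' is an equivalence relation. The matrix $(\EE(\xi^{S\triangle S'}))$ is block diagonal with respect to it. Each block has the form $\chi\chi^\top$ for a sign vector $\chi$, so $\EE(f^2)\geq0$.

Finally, suppose that a singleton is determined by $F$. Then $|F|\leq6$. If $F$ meets only one check, then $|\partial F|=|F|\geq3$. Otherwise, $|F|=6$ and $|\partial F|$ is even. Both cases are impossible, so $\EE(\xi_u)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-P}]
By Lemma~\ref{lem-M}, $z^*=\frac12\one$ solves \eqref{LCP} for $q=-\one$. Let $r\leq D/2-1$, and define
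\[
\LL(f)=\EE\big(f(\one+ZH\xi)\big).
\]
Under this substitution, $w=\one+WH\xi$. Thus, for $i=(j,b,b')$, we have $z_i=P_{jb}$ and $w_i=P_{jb'}$, where
\[
P_{jb}=\sum_{a\in\F_2^t}(-1)^{a^\top b}y_{ja}.
\]
Modulo linear combinations of the polynomials $y_{ja}y_{ja'}-y_{j,a+a'}$, orthogonality of characters gives $P_{jb}P_{jb'}=0$ for $b\neq b'$ and $P_{jb}^2=mP_{jb}$. By \eqref{xor}, the first identity gives \eqref{rel1}. The second gives
\[
\LL(z^\alpha w^\beta f^2)=m^{-|\alpha|-|\beta|}\,\EE\big((z^\alpha w^\beta f)^2\big)\geq0,
\]
where all degrees are at most $2r$. This is \eqref{rel3}. Since $\EE(\xi)=\zero$, we have $\LL(z)=\LL(w)=\one$. The numbers $t$ and $\gamma$ depend only on $\kappa$, so $D/2-1\geq cn$ for some $c>0$ and all large $\ell$.
\end{proof}

\section{SDP-RLT Relaxations for Games}\label{Sec5}

In this section, we prove a lower bound for the much more structured complementarity conditions that come from games.

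A \emph{game} is a directed graph on $n$ states. Each state $i$ has two outgoing edges and belongs either to Max ($\epsilon_i=1$) or to Min ($\epsilon_i=-1$). Each edge has a reward $\rho$. For $\lambda\in(0,1]$ and $\nu\in\R$, the optimality equations are
\[
\tag{$\mathsf{G}_{\lambda,\nu}$}\label{G}
v_i+\nu=\begin{cases}\max_{i\to j}\,(\rho+\lambda v_j),&\epsilon_i=1,\\ \min_{i\to j}\,(\rho+\lambda v_j),&\epsilon_i=-1.\end{cases}
\]
The \emph{slack} of an edge $i\to j$ is $\epsilon_i(v_i+\nu-\rho-\lambda v_j)$. Let $z_i$ and $w_i$ be the slacks of the two edges leaving $i$. Then \eqref{G} is a system of the form \eqref{CP}.

For $\lambda<1$ and $\nu=0$, its unique solution is the value vector of the discounted game. In this case, $v\mapsto z$ is bijective, and the system is an instance of \eqref{LCP} with a P-matrix~\cite{JS08}. Indeed, a nonzero change in $v$ changes $z_i$ and $w_i$ in the same direction at any state $i$ where the change is largest in absolute value.

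For $\lambda=1$, a solution certifies that the mean payoff value of every state is $\nu$, since each player can guarantee $\nu$ by using edges with zero slack.

\begin{theorem}\label{thm-game}
There is an absolute integer constant $C$ with the following property. Let $\ell\geq29$ be a prime, $n=12\ell^3(\ell+1)$, and $r=\lfloor\ell/13\rfloor$. There is a game with $n$ states and integer rewards of absolute value at most $5\ell^2$ for which $(\mathsf{G}_{1,0})$ has a solution and the following holds. Whenever $\lambda\in(0,1]$ and $K,\nu\in\R$ satisfy
\[
\delta:=(1-\lambda)(1+|K|)+|\nu|\leq2^{-n^C},
\]
the relaxation $(\mathsf{SR}_r)$ of \eqref{G} has a feasible functional with $|\LL(v_i)-K|\leq3n$ for every state $i$.
\end{theorem}

\begin{corollary}\label{cor-game}
For infinitely many $n$ and a level $r=\Omega(n^{1/4})$, there are games of the following kinds with $n$ states and polynomial encoding length.
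\begin{enumerate}
\item[(i)] A discounted game for which $(\mathsf{SR}_r)$ has one feasible functional with $\LL(v)\geq2^{n-2}\one$ and another with $\LL(v)\leq-2^{n-2}\one$.
\item[(ii)] For each choice of sign, a game with integer rewards in which every state has mean payoff value $\pm1$, but for which the relaxation $(\mathsf{SR}_r)$ of the inconsistent system $(\mathsf{G}_{1,0})$ is feasible.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), take $\nu=0$, $\lambda=1-2^{-n^C-n}$, and $K=\pm2^{n-1}$. For (ii), take $\lambda=1$, $K=0$, and $\nu=\mp2^{-n^C}$. The game of Theorem~\ref{thm-game} has mean payoff value zero. Subtract $\nu$ from every reward, and multiply the rewards and the variables by $2^{n^C}$.
\end{proof}

The game consists of long cycles. Along each cycle, the values go up or down by one in each step, and the equations say that these steps sum to zero. A small discount or a small $\nu$ replaces zero by a small fractional number. We will adjust a distribution on solutions of $(\mathsf{G}_{1,0})$ so that it satisfies the perturbed equations exactly at low degree. The main task is to show that these solutions are varied enough for \eqref{rel3} to survive the adjustment.

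Throughout this section, $\Gamma$ denotes a quantity of size at most $2^{n^{O(1)}}$ that depends only on $\ell$. Its value may change from line to line. The constant $C$ is chosen last.

\subsection{The Game}

A \emph{step} from a state $t$, guided by a state $a$, with size $c\geq1$ and offset $\rho$, consists of three new states $A,B,t'$:
\begin{itemize}
\item $A$ belongs to Max and has two edges to $t$, with rewards $-c$ and $-c-1$;
\item $B$ belongs to Min and has an edge to $t$ with reward $c$ and an edge to $a$ with reward $\rho$;
\item $t'$ belongs to Max and has edges to $A$ and $B$ with reward $0$.
\end{itemize}
We call $t'$ the \emph{end} of the step. Given $v_t$, $v_a$, and a symbol $s$ with $s^2=1$, called the \emph{direction} of the step, put $\Delta=\rho+\lambda(v_a-v_t)$ and
\begin{equation}\label{step}
\begin{aligned}
v_A&=\lambda v_t-\nu-c,\\
v_B&=\lambda v_t-\nu+\tfrac{1+s}2\,c+\tfrac{1-s}2\,\Delta,\\
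v_{t'}&=\lambda^2v_t-(1+\lambda)\nu+\lambda cs.
\end{aligned}
\end{equation}
The pairs of slacks at $A$, $B$, and $t'$ are then
\begin{equation}\label{slacks}
(0,\,1),\qquad\Big(\tfrac{1-s}2(s\Delta+c),\ \tfrac{1+s}2(s\Delta-c)\Big),\qquad\Big(\tfrac{1+s}2\,2\lambda c,\ \tfrac{1-s}2\,\lambda(s\Delta-c)\Big).
\end{equation}
Each pair has product zero. We call the idempotent factors $(1\pm s)/2$ \emph{literals}, and the factors that multiply them \emph{margins}.

Let $\mathsf{I}=\mathsf{I}_{-1}\cup\mathsf{I}_{1}$ consist of two disjoint copies of $\F_\ell^2$. Each $i\in\mathsf{I}$ has $2\ell$ \emph{exits} $e=(i,k)$, $k=1,\ldots,2\ell$. Half of them have type $\tau_e=1$, and the others have type $\tau_e=-1$. There are $2\ell^3\leq\ell^4$ exits of each type. Assign distinct polynomials over $\F_\ell$ of degree at most three to the exits of each type, and let $\mathsf{U}_e\subseteq\mathsf{I}_{\tau_e}$ be the graph of the polynomial assigned to $e$. Then
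\begin{equation}\label{design}
|\mathsf{U}_e|=\ell,\qquad|\mathsf{U}_e\cap\mathsf{U}_{e'}|\leq3\quad\text{for }e\neq e'.
\end{equation}

Let $h=5\ell^2$. Each $i\in\mathsf{I}$ is a state of the game, called an \emph{anchor}. For each anchor $i$, we create the following steps.
\begin{enumerate}
\item For each exit $e$ of $i$, a chain of $\ell$ consecutive steps starts from $i$. These steps have size $4\ell$ and offset $\tau_eh$, and one of them is guided by each anchor $j\in\mathsf{U}_e$. Its direction is denoted by $\sigma_{ej}$. Let $b_e$ be the end of the last step of the chain.
\item A chain of $2\ell$ consecutive steps of size $1$ and offset $0$ starts from $i$. The $k$th step is guided by $b_{(i,k)}$ and has direction $s_{(i,k)}$. The end of the last step is the anchor $i$ itself. We call this chain \emph{cycle $i$}.
\end{enumerate}
The number of states is $3\cdot2\ell^2\cdot2\ell(\ell+1)=n$.

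We next parametrize the values. Give the anchor $i$ the value $K+2hy_i$, and define all other values by \eqref{step}. Each value is a polynomial $v(y,\sigma,s)$ of degree at most two. The ends of steps and the quantities $\Delta$ have degree at most one, so the margins have degree at most two. At the anchor $i$, the last formula in \eqref{step} differs from the assigned value by
\begin{equation}\label{defE}
E_i=\sum_{k=1}^{2\ell}\lambda^{4\ell-2k+1}s_{(i,k)}-\eta_i,\qquad
\eta_i=(1-\lambda^{4\ell})(K+2hy_i)+\nu\sum_{k=0}^{4\ell-1}\lambda^k.
\end{equation}
Hence all slacks are given by \eqref{slacks}, up to adding $\pm E_i$ at the anchors.

Let $H=3\ell^2$ and $\mathsf{Y}=\{-H,\ldots,H\}^{\mathsf{I}}$. For $y\in\mathsf{Y}$ and an exit $e$ of $i$, put
\[
\bar\sigma_{ej}(y)=\sign\big(2(y_j-y_i)+\tau_e\big),\qquad\bar s_e(y)=\sign\sum_{j\in\mathsf{U}_e}\bar\sigma_{ej}(y).
\]
Both arguments are odd integers. A sign vector $s$ is \emph{balanced} if its entries sum to zero on every cycle. Let
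\[
\Omega=\{y\in\mathsf{Y}:\ \bar s(y)\text{ is balanced}\}.
\]
For a polynomial $F$ in $(y,\sigma,s)$, we abbreviate $F(y,\bar\sigma(y),s)$ to $F(y,s)$.

\begin{lemma}\label{lem-margin}
Let $C$ be large and $y\in\mathsf{Y}$. At $(y,\bar s(y))$, every margin is at least one and every value is within $32\ell^4$ of $K$. As polynomials in $s$, the margins and the differences $v_i-K$ have coefficients of size $n^{O(1)}$.
\end{lemma}
\begin{proof}
First let $\lambda=1$ and $\nu=0$. For a step guided by an anchor $j$, the quantity $\Delta$ differs from $h(2(y_j-y_i)+\tau_e)$ by at most $4\ell(\ell-1)$. Thus $\bar\sigma_{ej}\Delta-4\ell\geq h-4\ell^2=\ell^2$. For a step of a cycle, $\Delta$ differs from $4\ell\sum_j\bar\sigma_{ej}$ by at most $2\ell-1$. Thus $\bar s_e\Delta-1\geq2\ell$. All margins are therefore at least two. All values are within $2hH+10\ell^2\leq31\ell^4$ of $K$.

In general, $K$ enters the margins and the differences $v_i-K$ only through terms $(\lambda^k-\lambda^{k'})K$ with $k,k'=O(\ell)$. Hence their coefficients and values differ from those above by at most $\delta\,n^{O(1)}$.
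\end{proof}

In particular, every $y\in\Omega$ gives a solution of $(\mathsf{G}_{1,0})$. The set $\Omega$ is nonempty: if $y=\pm H$ on $\mathsf{I}_{\pm1}$, then $\bar s(y)=\tau$.

\subsection{Reduction to Harmonic Polynomials}

We reduce polynomials in $s$ modulo $s_e^2=1$, and write $\|f\|$ for the Euclidean norm of the coefficients of the resulting multilinear polynomial. A multilinear polynomial in $s_1,\ldots,s_{2\ell}$ is \emph{harmonic} if $\sum_k\partial f/\partial s_k=0$. The next lemma is a perturbed form of the harmonic decomposition on a slice~\cite{FM19}.

\begin{lemma}\label{lem-harm}
Let $E=\sum_{k=1}^{2\ell}\gamma_ks_k-\eta$, where $\sum_k|\gamma_k-1|+|\eta|\leq\frac14$. Every $f$ of degree $d\leq\ell$ is uniquely of the form $f=\bar f+Eg$ with $\bar f$ harmonic and $\deg g<\ell$. Moreover, $\deg g<d$ and $\|g\|\leq(2\ell+2)^d\|f\|$. For fixed $\gamma$, the polynomial $\bar f$ has total degree at most $d$ in $(s,\eta)$.
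\end{lemma}
\begin{proof}
For $g$ homogeneous of degree $d-1$, let $Rg$ and $R_\gamma g$ be the parts of degree $d$ of $(\sum_ks_k)g$ and $Eg$. The adjoint of $R$ is $\sum_k\partial/\partial s_k$. Thus the harmonic forms of degree $d$ are the orthogonal complement of the range of $R$. A direct computation gives
\[
\|Rg\|^2=\Big\|\sum_k\frac{\partial g}{\partial s_k}\Big\|^2+(2\ell-2d+2)\|g\|^2\geq2\|g\|^2.
\]
Also, $\|R_\gamma-R\|\leq\frac14$. If $\Pi$ is the projector onto the range of $R$, then $\|\Pi R_\gamma g\|\geq\|g\|$, and $\Pi R_\gamma$ is a bijection onto that range. Considering the leading part of $g$ now proves uniqueness.

For existence, let $f_d$ be the leading part of $f$, and solve $\Pi R_\gamma g_0=\Pi f_d$. Then $\|g_0\|\leq\|f\|$, and $f_d-R_\gamma g_0$ is harmonic. The remainder $f-Eg_0-(f_d-R_\gamma g_0)$ has degree less than $d$ and norm at most $(2\ell+2)\|f\|$. It depends on $\eta$ only through the term $\eta g_0$, and $g_0$ does not depend on $\eta$. The remaining assertions follow by induction and linearity.
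\end{proof}

Fix $y\in\mathsf{Y}$. By \eqref{defE}, each $E_i$ satisfies the hypothesis of Lemma~\ref{lem-harm}, with $\delta\,n^{O(1)}$ in place of $\frac14$. Apply $f\mapsto\bar f$ in the variables of each cycle. This defines a linear map $\Psi_y$ on polynomials in $s$ of degree at most $\ell$, with the following properties.
\begin{enumerate}
\item[(a)] $\Psi_y1=1$, and $\Psi_y(E_if)=0$ if $\deg f<\ell$.
\item[(b)] $f-\Psi_yf=\sum_iE_ig_i$ with $\deg g_i<\deg f$.
\item[(c)] If $F$ has degree at most $r$ in $(y,\sigma,s)$, then $\Psi_yF(y,\cdot)=\bar F(y,\cdot)$ for all $y\in\mathsf{Y}$, where $\bar F$ is a single polynomial of degree at most $r$ in $(y,\sigma,s)$ that is harmonic on every cycle.
\item[(d)] If $s$ is balanced, then $|(\Psi_yf)(s)-f(s)|\leq\delta\,\Gamma\|f\|$.
\end{enumerate}
Property (b) follows by treating one cycle at a time. Property (c) holds because $\eta_i$ is affine in $y_i$. For (d), note that $|E_i(s)|\leq\delta\,n^{O(1)}$ at a balanced $s$. The bound on $g$ in Lemma~\ref{lem-harm} then gives (d) for a monomial in the variables of one cycle. A general monomial is a product of at most $\ell$ such monomials, and there are at most $2^n$ monomials.

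\subsection{Interpolation}

We now show that a harmonic polynomial of low degree is controlled by its values on $\Omega$. We use the following consequence of Newton's interpolation formula. If $f$ has degree at most $d$ and $x\in\N^k$, then
\begin{equation}\label{newton}
|f(x)|\leq(1+2|x|)^d\,\max\{|f(\alpha)|:\ \alpha\in\N^k,\ \alpha\leq x,\ |\alpha|\leq d\}.
\end{equation}
Indeed, the finite differences of order $j$ in that formula are at most $2^j$ times the maximum, and their coefficients sum to $\binom{|x|}{j}$.

\begin{lemma}\label{lem-interp}
Let $F$ have degree at most $r$ in $(y,\sigma,s)$, be multilinear in $s$, and be harmonic on every cycle. Let $\mu=\max_{y\in\Omega}|F(y,\bar s(y))|$. Then $\|F(y,\cdot)\|\leq\Gamma\mu$ for every $y\in\mathsf{Y}$.
\end{lemma}
\begin{proof}
A \emph{swap} changes the signs of two exits of opposite types on the same cycle. In Steps 1--3, fix a vector $s$ obtained from $\tau$ by at most $r$ disjoint swaps. Call $e$ \emph{flipped} if $s_e=-\tau_e$. There are at most $r$ flipped exits of each type. Let $\mathsf{S}$ be the set of anchors that have a flipped exit, so that $|\mathsf{S}|\leq r$.

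\emph{Step 1: points that realize $s$.} Define $y^\circ\in\mathsf{Y}$ as follows. Start with the value $\pm H$ on $\mathsf{I}_{\pm1}$, and reverse the sign on the union of the sets $\mathsf{U}_e$ with $e$ flipped. Suppose that $y$ agrees with $y^\circ$ outside a set $\mathsf{J}\supseteq\mathsf{S}$ of size at most $3r$, and that $|y_j|<H$ for $j\in\mathsf{J}$. We claim that $\bar s(y)=s$.

Let $e$ be an exit of $i$. If $e$ is not flipped, then by \eqref{design} at least $\ell-6r$ elements $j\in\mathsf{U}_e$ have $y_j=\tau_eH$. Each of them has $\bar\sigma_{ej}=\tau_e$, whatever the value of $y_i$. If $e$ is flipped, then $|y_i|<H$, and at least $\ell-3r$ elements $j\in\mathsf{U}_e$ have $y_j=-\tau_eH$. Each of them has $\bar\sigma_{ej}=-\tau_e$. Since $6r<\ell/2$, the claim follows. Thus $y\in\Omega$ and $|F(y,s)|\leq\mu$.

\emph{Step 2: interior points.} Let $y\in\mathsf{Y}$ satisfy $\|y\|_\infty<H$. For $x\in\{0,1\}^{\mathsf{I}\setminus\mathsf{S}}$, let $y^x$ agree with $y$ on $\mathsf{S}$ and on the support of $x$, and with $y^\circ$ elsewhere. Each monomial of $F$ depends on at most $2r$ coordinates of $y$. Hence $x\mapsto F(y^x,s)$ is a multilinear polynomial of degree at most $2r$. By Step 1, its absolute value is at most $\mu$ if $|x|\leq2r$. Applying \eqref{newton} at $x=\one$ gives $|F(y,s)|\leq\Gamma\mu$.

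\emph{Step 3: all points of $\mathsf{Y}$.} Let $y\in\mathsf{Y}$ have $k$ distinct entries. Write the smallest as $x_1$ or $-x_1$, and the successive gaps as $1+x_2,\ldots,1+x_k$, where $x\in\N^k$. Then $|x|\leq3H$. Replacing $x$ by $\alpha\in\N^k$ gives a vector $y(\alpha)$ with the same ties and the same order, and hence with the same $\bar\sigma$. Therefore, $F(y(\alpha),s)$ is a polynomial of degree at most $r$ in $\alpha$. If $|\alpha|\leq r$, then $\|y(\alpha)\|_\infty\leq2\ell^2+r<H$. Step 2 and \eqref{newton} give $|F(y,s)|\leq\Gamma\mu$.

\emph{Step 4: all balanced vectors.} Every balanced vector is obtained from $\tau$ by disjoint swaps. For fixed $y$, the value of $F$ is a polynomial of degree at most $r$ in the indicators of these swaps. Step 3 and \eqref{newton} give $|F(y,s)|\leq\Gamma\mu$ for all $y\in\mathsf{Y}$ and all balanced $s$.

\emph{Step 5: coefficients.} Let $f=\sum_Af_As^A$ have degree $d\leq r$ and be harmonic on every cycle. Suppose that $|f|\leq\beta$ on balanced vectors. We show that $|f_A|\leq\beta$ whenever $|A|=d$.

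Let $B$ range over the sets that have as many elements as $A$ on each cycle. Repeated use of harmonicity gives $\sum_{B\supseteq S}f_B=0$ for every $S\subsetneq A$. By inclusion--exclusion,
\begin{equation}\label{incl}
\sum_{B:\,B\cap A=A\setminus J}f_B=(-1)^{|J|}f_A,\qquad J\subseteq A.
\end{equation}
Let $N_J$ be the number of terms in this sum, so that $N_\emptyset=1$.

Choose distinct partners $a'\notin A$ for the elements $a\in A$, each on the same cycle as $a$, uniformly at random. Set $s_{a'}=-s_a$, and fix the remaining variables so that $s$ is balanced. The restricted polynomial is bounded by $\beta$ on $\{\pm1\}^A$. So is its coefficient of $s^A$, which equals $\sum_{J\subseteq A}(-1)^{|J|}f_{(A\setminus J)\cup J'}$, where $J'$ is the set of partners of $J$. By \eqref{incl}, the expectation of this coefficient is $f_A\sum_J1/N_J$. Hence $|f_A|\leq\beta$.

Removing the terms of degree $d$ leaves a harmonic polynomial that is bounded by $(1+2^n)\beta$ on balanced vectors. By induction, all coefficients of $f$ are at most $(1+2^n)^r\beta$ in absolute value. Apply this to $f=F(y,\cdot)$, using Step 4.
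\end{proof}

\subsection{A Feasible Solution of the Relaxation}

\begin{proof}[Proof of Theorem~\ref{thm-game}]
For a polynomial $G$ in $(y,\sigma,s)$ of degree at most $\ell$ in $s$, define
\[
\EE(G)=\frac1{|\Omega|}\sum_{y\in\Omega}\big(\Psi_yG(y,\cdot)\big)\big(\bar s(y)\big).
\]
For $f\in\R[v]_r$, let $\LL(f)=\EE(f(v(y,\sigma,s)))$. All polynomials below have degree at most $4r\leq\ell$ in $s$. By (a), we have $\LL(1)=1$, and we may replace the slacks by the expressions in \eqref{slacks}. This proves \eqref{rel1}.

Consider a product $z^\alpha w^\beta f^2$ as in \eqref{rel3}. If it contains a slack that is zero in \eqref{slacks}, then its image under $\LL$ is zero. Otherwise, let $g$ be the product of its margins, and let $F$ be the product of its literals and $f(v(y,\sigma,s))$. Then $\deg g\leq2r$ and $\deg F\leq|\alpha|+|\beta|+2\deg f\leq r$. Since literals are idempotent, properties (a)--(c) give
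\[
\LL(z^\alpha w^\beta f^2)=\EE(gF^2)=\EE(g\bar F^2).
\]
Let $\mu=\max_{y\in\Omega}|\bar F(y,\bar s(y))|$. By Lemmas~\ref{lem-margin} and~\ref{lem-interp}, every $y\in\Omega$ satisfies
\[
g(y,\bar s(y))\geq1,\qquad\|(g\bar F^2)(y,\cdot)\|\leq\Gamma\mu^2.
\]
Property (d) now gives
\[
\EE(g\bar F^2)\geq\frac1{|\Omega|}\sum_{y\in\Omega}(g\bar F^2)(y,\bar s(y))-\delta\,\Gamma\mu^2\geq\Big(\frac1{|\Omega|}-\delta\,\Gamma\Big)\mu^2.
\]
Since $|\Omega|\leq(2H+1)^{2\ell^2}$ and $\Gamma\leq2^{n^{O(1)}}$, the right-hand side is nonnegative for a sufficiently large absolute constant $C$. This proves \eqref{rel3}.

Finally, Lemma~\ref{lem-margin} and (d) give $|\LL(v_i)-K|\leq32\ell^4+\delta\,\Gamma\leq3n$.
\end{proof}

By Lemma~\ref{lem-qp}, the instances of Theorem~\ref{thm-P} and Corollary~\ref{cor-game}(i) give quadratic programs with a single KKT point. The functionals constructed above extend to optimal solutions of the SDP-RLT relaxations of their KKT conditions, at levels $\Omega(n)$ and $\Omega(n^{1/4})$, respectively.

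\section{Concluding Remarks}\label{Sec6}

Uniqueness of the solution does not make complementarity conditions easy to relax. The RLT hierarchy can need linearly many levels for strictly convex quadratic programs. Semidefinite constraints repair this at once, but linearly many levels are again needed for P-matrices of arbitrarily small handicap. Polynomially many levels are needed for discounted and mean payoff games.

Three questions remain. First, for discounted games, the worst-case level lies between $\Omega(n^{1/4})$ and $2n+1$. A sublinear upper bound would give semidefinite programs of subexponential size for these games. Second, our games use a discount factor exponentially close to one, or exponentially large rewards, and the construction does not cover parity games. Third, we do not know whether polynomially many additional variables, defined by further complementarity conditions, can reduce the level to a constant for games.

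\begin{thebibliography}{99}

\bibitem{AM11} Atserias, A., Maneva, E.: Mean-payoff games and propositional proofs. Inform. and Comput. \textbf{209}, 664--691 (2011)

\bibitem{BL06} Bilu, Y., Linial, N.: Lifts, discrepancy and nearly optimal spectral gap. Combinatorica \textbf{26}, 495--519 (2006)

\bibitem{BC11} Burer, S., Chen, J.: Relaxing the optimality conditions of box QP. Comput. Optim. Appl. \textbf{48}, 653--673 (2011)

\bibitem{CPS92} Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. Academic Press (1992)

\bibitem{Cox94} Coxson, G.E.: The P-matrix problem is co-NP-complete. Math. Program. \textbf{64}, 173--178 (1994)

\bibitem{DLZ22} Del Pia, A., Linderoth, J., Zhu, H.: Relaxations and cutting planes for linear programs with complementarity constraints. arXiv:2208.01244 (2022)

\bibitem{EFF85} Erd\H{o}s, P., Frankl, P., F\"uredi, Z.: Families of finite sets in which no set is covered by the union of $r$ others. Israel J. Math. \textbf{51}, 79--89 (1985)

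\bibitem{FM19} Filmus, Y., Mossel, E.: Harmonicity and invariance on slices of the Boolean cube. Probab. Theory Related Fields \textbf{175}, 721--782 (2019)

\bibitem{Fri09} Friedmann, O.: An exponential lower bound for the parity game strategy improvement algorithm as we know it. In: Proceedings of LICS (2009)

\bibitem{GR05} G\"artner, B., R\"ust, L.: Simple stochastic games and P-matrix generalized linear complementarity problems. In: Proceedings of FCT (2005)

\bibitem{Gri01a} Grigoriev, D.: Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theoret. Comput. Sci. \textbf{259}, 613--622 (2001)

\bibitem{Gri01b} Grigoriev, D.: Complexity of Positivstellensatz proofs for the knapsack. Comput. Complexity \textbf{10}, 139--154 (2001)

\bibitem{HQ21} Hua, Z., Qu, Z.: Exactness and effective degree bound of Lasserre's relaxation for polynomial optimization over finite variety. arXiv:2110.13766 (2021)

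\bibitem{JS08} Jurdzi\'nski, M., Savani, R.: A simple P-matrix linear complementarity problem for discounted games. In: Proceedings of CiE (2008)

\bibitem{dKN11} de Klerk, E., E.-Nagy, M.: On the complexity of computing the handicap of a sufficient matrix. Math. Program. \textbf{129}, 383--402 (2011)

\bibitem{KMNY91} Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems. Lecture Notes in Computer Science, vol.~538. Springer (1991)

\bibitem{KM18} Kothari, P.K., Mehta, R.: Sum-of-squares meets Nash: lower bounds for finding any equilibrium. In: Proceedings of STOC (2018)

\bibitem{Las01} Lasserre, J.B.: Global optimization with polynomials and the problem of moments. SIAM J. Optim. \textbf{11}, 796--817 (2001)

\bibitem{Man76} Mangasarian, O.L.: Linear complementarity problems solvable by a single linear program. Math. Program. \textbf{10}, 263--270 (1976)

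\bibitem{Meg88} Megiddo, N.: A note on the complexity of P-matrix LCP and computing an equilibrium. Research Report RJ 6439, IBM Almaden Research Center (1988)

\bibitem{NRT21} Nguyen, T.T., Richard, J.-P.P., Tawarmalani, M.: Convexification techniques for linear complementarity constraints. J. Global Optim. \textbf{80}, 249--286 (2021)

\bibitem{Pot20} Potechin, A.: Sum of squares bounds for the ordering principle. In: Proceedings of CCC (2020)

\bibitem{Sch08} Schoenebeck, G.: Linear level Lasserre lower bounds for certain $k$-CSPs. In: Proceedings of FOCS (2008)

\bibitem{SKA98} Sherali, H.D., Krishnamurthy, R.S., Al-Khayyal, F.A.: Enumeration approach for linear complementarity problems based on a reformulation-linearization technique. J. Optim. Theory Appl. \textbf{99}, 481--507 (1998)

\bibitem{Tul09} Tulsiani, M.: CSP gaps and reductions in the Lasserre hierarchy. In: Proceedings of STOC (2009)

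\bibitem{Yil25} \Yildirim, E.A.: Relaxations of KKT conditions do not strengthen finite RLT and SDP-RLT bounds for nonconvex quadratic programs. arXiv:2506.09892 (2025)

\bibitem{ZP96} Zwick, U., Paterson, M.: The complexity of mean payoff games on graphs. Theoret. Comput. Sci. \textbf{158}, 343--359 (1996)

\end{thebibliography}

\end{document}
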